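# Tight Worst-Case Dependence on the Resources in Locally Linear Dynamic Resource Constrained Reward Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

Balseiro, Besbes and Pizarro show that the certainty equivalent (CE) heuristic has bounded loss when the fluid value is linear within distance $\delta$ of the per-period capacity vector $\rho$. We determine how large this loss can be, up to absolute constants, when each period consumes between zero and one unit of each of $L$ resources. Losses are measured in periods of fluid reward.

For every rational $\rho$ with entries between a constant multiple of $\delta$ and $1/4$, the worst-case loss of CE against the optimal policy has order $G(\rho)/\delta$. The worst-case loss of the optimal policy against the fluid bound has order $H(\rho)/\delta$, and re-solving with safety stocks attains this order. The functions $G$ and $H$ are explicit. Both have order $\sqrt L$ for equal capacities, but for capacities in geometric progression with ratio two, their orders are $L$ and $\log L$. When consumption has Euclidean norm at most one, the best bound for CE in terms of $\delta$ alone has order $\delta^{-3/2}$ as $\delta\to0$. Our lower bound also shows that the constant in the original theorem needs a correction.

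**Keywords:** dynamic optimization, certainty equivalent, re-solving, lower bounds, safety stock, network revenue management.

## 1 Introduction

Firms that allocate seats, inventory or budgets over time often re-solve a deterministic model in every period. Balseiro, Besbes and Pizarro [2024], henceforth BBP, analyze this certainty equivalent heuristic for the class of dynamic resource constrained reward collection (DRC²) problems. Their Theorem 1 bounds its loss against the optimal policy by

$$
J^*-J^{\rm CE}\le \bar y_2^2K\log T+\Big(\frac{2\bar y_\infty}{\min_l\rho_l-\delta}+\frac{14\,\bar y_\infty^2}{\delta^2}\Big)\bar J(\rho). \tag{1}
$$

Here $T$ is the horizon, $\bar J$ is the fluid value, and $K$ bounds the curvature of $\bar J$ within distance $\delta$ of $\rho$. The numbers $\bar y_2$ and $\bar y_\infty$ bound the Euclidean and maximum norms of one period's consumption.

When $K=0$, as for non-degenerate finite problems, the second term is the whole guarantee. BBP list its mild dependence on the number of resources among their contributions, and they ask how parameters other than the horizon affect performance. We find the correct order of this term for nonnegative consumption, normalized so that $\bar y_\infty=1$.

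**The loss of the CE heuristic.** Order the resources so that $\rho_1\le\dots\le\rho_L$, and define

$$
G(\rho)=\sum_{l=1}^L\sqrt{\frac{\rho_l}{\rho_1+\dots+\rho_l}} .
$$

This number lies between $\sqrt L$ and $L$. Theorem 1 replaces the parenthesis in (1) by $O(G(\rho)/\delta)$ and gives a matching lower bound for a wide range of capacity vectors. The lower bound is against the optimal policy and holds for every tie-breaking rule. It implies that (1) fails as stated when $L$ is large. We locate the faulty step in §3.

**The loss of the best policy.** Group the resources into the classes $I_j=\{l:2^{-j-1}<\rho_l\le 2^{-j}\}$, with sizes $L_j$. Let $L_{(1)}\ge L_{(2)}\ge\cdots$ be the nonzero sizes in decreasing order, and define

$$
H(\rho)=\max_i\ \sqrt{L_{(i)}}\,(1+\log i).
$$

Since $L_{(i)}\le L/i$, this number is at most $2\sqrt L$. Theorem 2 shows that re-solving with suitable safety stocks replaces $G$ by $H$, and that no policy has a better worst-case order against the fluid bound. Spreading the capacities over several scales therefore hurts CE and helps the optimal policy.

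| Capacities | CE, against the optimum or the fluid bound | Best policy, against the fluid bound |
|---|---|---|
| A given $\rho$ | $G(\rho)/\delta$ | $H(\rho)/\delta$ |
| All equal | $\sqrt L/\delta$ | $\sqrt L/\delta$ |
| $\rho_{l+1}=2\rho_l$ | $L/\delta$ | $(1+\log L)/\delta$ |
| Worst $\rho$ for a given $L$ | $\sqrt{L\min\{L,\log(1/\delta)\}}/\delta$ | $\sqrt L/\delta$ |

Table 1: Worst-case loss divided by $\bar J(\rho)$, up to absolute constants, for $K=0$ and consumption in $[0,1]^L$. The first three rows assume a rational $\rho\in[1296\,\delta,1/4]^L$. The last assumes $\delta\le2^{-20}$.

To our knowledge, these are the first matching upper and lower bounds for this class in $L$, $\rho$ and $\delta$ jointly. We discuss earlier work next to the results it concerns.

## 2 Model

We use the model of BBP. In each of $T$ periods, the decision maker observes an i.i.d. context $\theta$ and takes an action $a$. An independent shock $\epsilon$ then determines a reward $r(\theta,a,\epsilon)$ and a consumption vector $y(\theta,a,\epsilon)$. A null action earns and consumes nothing. Total consumption must not exceed $T\rho$ almost surely, where $0<\rho_1\le\dots\le\rho_L\le1$. We write $J^\pi$ for the expected reward of a non-anticipating policy $\pi$, and $J^*$ for the supremum over feasible policies.

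The fluid problem with right-hand side $q\ge0$ is

$$
\bar J(q)=\max_\phi\big\{\mathbb E\,r(\theta,a,\epsilon):\ \mathbb E\,y(\theta,a,\epsilon)\le q\big\},
$$

where $a$ is drawn from a distribution $\phi(\theta)$. As in BBP, the maximum is assumed to be attained. The function $\bar J$ is nonnegative, nondecreasing and concave, and $J^*\le T\bar J(\rho)$ (BBP, Proposition 1).

We index periods by the number $n$ of periods remaining and let $c_n$ be the stock at the start of period $n$. The CE heuristic solves the fluid problem at $q_n=c_n/n$ and draws an action from an optimal solution. It substitutes the null action if the drawn action could exceed the stock.

**Assumption 1.** Rewards are bounded, $y\in[0,1]^L$, and $\|y\|\le\bar y_2$, where $\bar y_2\ge1$.

**Assumption 2.** The function $\bar J$ has a gradient $\mu$ at $\rho$. There are $\delta\in(0,\rho_1)$ and $K\ge0$ such that

$$
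\bar J(\rho+x)\ge\bar J(\rho)+\mu^\top x-\tfrac K2\|x\|^2\qquad\text{whenever }\|x\|\le\delta .
$$

Norms are Euclidean unless marked otherwise. Inequalities, absolute values, square roots and positive parts of vectors are taken coordinatewise. The symbols $O$ and $\Theta$ hide absolute constants only. An instance is *finite* if it has finitely many contexts and actions.

### 2.1 Discussion of the modeling assumptions

Assumption 1 is stronger than its counterpart in BBP because it excludes negative consumption. The condition $\rho_L\le1$ is harmless, since a resource with a larger rate never runs out.

Assumption 2 is weaker than its counterpart, because we do not require binding constraints to remain binding near $\rho$. The instances in our lower bounds satisfy BBP's assumptions as well as ours.

## 3 Performance Analysis of the Certainty Equivalent Heuristic

Our first result bounds the loss of CE from both sides.

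**Theorem 1.**

*(a) Under Assumptions 1 and 2, for every $T$ and every tie-breaking rule,*

$$
T\bar J(\rho)-J^{\rm CE}\le\bar y_2^2K\log T+O\Big(\frac{\min\{G(\rho),\ \bar y_2/\sqrt{\rho_1}\}}{\delta}\Big)\bar J(\rho).
$$

*(b) Let $\rho$ be rational, with $0<\delta<\rho_1$ and $\rho_L\le1/2$. There is a finite instance satisfying Assumptions 1 and 2, with $K=0$ and $1\le\bar J(\rho)\le2$, such that for every tie-breaking rule*

$$
\liminf_{T\to\infty}\,(J^*-J^{\rm CE})\ge\frac{G(\rho)}{128\,\delta}-\frac1{\rho_1}.
$$

*The limit is along horizons for which $T\rho$ is integral. If $\sum_l\rho_l\le1/2$, the instance can be chosen so that each period consumes at most one unit of a single resource.*

When $\rho_1\ge256\delta$, the bound in (b) is at least $G(\rho)/(256\delta)$, so the two parts match.

The proof is in Appendix B. With $n$ periods left, the capacity rate of resource $l$ has moved by about $\sqrt{\rho_l/n}$. It therefore leaves the linear region when $n\approx\rho_l/\delta^2$. The analysis behind (1) gives up all reward from that point on. The shortage, however, is only about $\rho_l/\delta$ units, or $1/\delta$ periods of consumption. We charge only for the slowdown needed to absorb it.

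In the instance of part (b), CE meets each shortage by slowing production, and it sells off the other resources that the slowdown frees. Resources with different capacity scales run short at different times, so CE pays once for each scale.

**Corollary 1.** *Inequality (1) does not hold for all instances that satisfy the assumptions of BBP.*

*Proof.* Apply Theorem 1(b) with $L=10^8$, $\rho_l=1/2$ and $\delta=1/4$. Appendix B shows that all constraints of that instance bind throughout the ball of radius $\delta$. The right side of (1) is $232\,\bar J(\rho)\le464$. Since $G(\rho)\ge2\sqrt L-2$, the left side exceeds $620$ for large even $T$. ∎

**Connection with earlier analysis of the CE heuristic.** Lemma B-3 of BBP applies Theorem 3.5 of Pinelis [1994] using a coordinatewise bound on the martingale increments. That theorem requires a bound on their Euclidean norm. Replacing $14\bar y_\infty^2$ by $14\bar y_2^2$ removes the problem, and leaves intact BBP's remark that the bound is free of $L$ when $\bar y_2=O(1)$. For dense consumption and equal capacities, the repaired term has order $L/\delta^2$. Theorem 1 gives its square root.

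The martingale approach to re-solving goes back to Jasin and Kumar [2012], and we build on it. An inverse-square dependence on the stability radius also appears in Chen, Li and Ye [2024], where the distribution is unknown. Jiang, Ma and Zhang [2022] and Chen and Wang [2025] had already dispensed with stability of the binding set in models with continuous rewards. We do not improve the logarithmic term, whose order is unavoidable against the fluid bound [Wang and Wang, 2022].

## 4 Performance Analysis of the Best Policy

A single idle spell at the start of the horizon saves all resources at once. The following heuristic releases the saved stock of each resource at the time scale on which that resource tends to run short. It takes $\delta$ as an input.

Write $H=H(\rho)$, and for $j\ge0$ set

$$
h_j=\min_{i:\,L_i>0}\Big\{\frac H{\sqrt{L_i}}+\frac{|i-j|}2\Big\},\qquad d_j=\frac{\delta h_j}H,\qquad n_j=\frac{10^4\,2^{-j}h_j}{d_j^2}.
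$$

The length of the idle spell and the release schedule are

$$
A=\Big\lceil\frac{8\cdot10^4H}{\delta}\Big\rceil,\qquad b_{n,l}=\min\Big\{\frac{\rho_l}2,\ d_j\Big(\frac{n_j}n\Big)^{3/4}\Big\}\mathbf 1\{n\le n_j\}\quad\text{for }l\in I_j .
$$

**Algorithm 1: Safety Stock Heuristic (SS).**

1. Take the null action in the first $A$ periods.
2. In each later period $n$, act as CE does, but solve the fluid problem at
$$q_n=\Big(\frac{c_n-(b_1+\dots+b_n)}n+b_n\Big)^+ .$$

**Theorem 2.**

*(a) Under Assumptions 1 and 2, for every $T$ and every tie-breaking rule,*

$$
T\bar J(\rho)-J^{\rm SS}\le\bar y_2^2K\log T+O\Big(\frac{H(\rho)}\delta\Big)\bar J(\rho).
$$

*(b) Let $0<1296\,\delta\le\rho_1$ and $\rho_L\le1/4$. There is a finite instance satisfying Assumptions 1 and 2, with $K=0$ and $\bar J(\rho)=2$, such that for all large $T$*

$$
T\bar J(\rho)-J^*\ge10^{-5}\,\frac{H(\rho)}\delta .
$$

The proof is in Appendix C. The two factors in $H$ have separate sources. First, $m$ resources that fluctuate together must share the Euclidean radius $\delta$, which leaves $\delta/\sqrt m$ for each. Second, the worst of $k$ independent shortages exceeds a typical one by a factor of order $\log k$.

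**Connection with earlier analysis.** Inverse-linear dependence on a stability parameter is known in special models. Arlotto and Gurvich [2019] prove such a lower bound for the multi-secretary problem. Kerimov, Ashlagi and Gurvich [2024] identify this scaling in dynamic matching; see also Gupta [2024]. We borrow from these lower bounds the idea of a window in which noise outruns the available drift. The new element here is the exact dependence on the resources. The order $\sqrt L$, with no logarithmic factor, parallels the online vector balancing theorem of Bansal and Spencer [2020], although our proof does not use it.

## 5 Corollaries Across Subclasses of Problems

We now specialize the two theorems. In this section, a *worst-case loss* is the supremum of the loss divided by $\bar J(\rho)$. The supremum runs over horizons, capacity vectors and instances that satisfy Assumptions 1 and 2 with $K=0$ and $\bar J(\rho)>0$. The proofs are in Appendix D.

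### 5.1 A given number of resources

**Corollary 2.** *Fix $L$ and $\delta\le2^{-20}$. The worst-case loss of CE, against either $J^*$ or the fluid bound, is*

$$\Theta\Big(\frac{\sqrt{L\min\{L,\log(1/\delta)\}}}{\delta}\Big).$$

*The worst-case loss of the optimal policy against the fluid bound is $\Theta(\sqrt L/\delta)$.*

### 5.2 Consumption of bounded Euclidean norm

This is the setting in which BBP obtain a bound of order $\delta^{-2}$ that is free of $L$.

**Corollary 3.** *Fix $\bar y_2=1$ and $\delta\le2^{-20}$, and let $L$ be arbitrary. The worst-case loss of CE, against either benchmark, is $\Theta(\delta^{-3/2})$.*

### 5.3 Non-degenerate linear programs

The fluid problem in Theorem 1(b) can have many optimal solutions. The gap between CE and SS also occurs when the solution at $\rho$ is unique and non-degenerate.

**Proposition 1.** *Let $\rho_l=2^{l-L-1}$ and $0<\delta\le2^{-L}/(12L)$. There is a finite instance satisfying Assumptions 1 and 2, with $K=0$ and $\bar J(\rho)\le2$, whose fluid problem at $\rho$ has a unique and non-degenerate solution. For every tie-breaking rule, along horizons with $T\rho$ integral,*

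$$
\liminf_{T\to\infty}\big(T\bar J(\rho)-J^{\rm CE}\big)\ge\frac L{256\,\delta},\qquad\text{whereas}\qquad T\bar J(\rho)-J^{\rm SS}=O\Big(\frac{1+\log L}\delta\Big).
$$

A gap this large between $G$ and $H$ requires widely spread capacities, and hence a small $\delta$. By inequality (8) in Appendix D, the ratio $G/H$ is at most a constant times the number of nonempty classes.

### 5.4 Network revenue management

The preceding lower bounds use shocks. The order $\sqrt L/\delta$ arises without them, in the accept-or-reject model.

**Proposition 2.** *For every even $L$ and $0<\delta\le1/32$, there is a finite network revenue management instance with equal capacities and bundles in $\{0,1\}^L$ that satisfies Assumptions 1 and 2, with $K=0$ and $\bar J(\rho)=1+4\delta$, and for which*

$$T\bar J(\rho)-J^*\ge\frac{\sqrt L}{256\,\delta}\qquad\text{for all }T\ge L/\delta^2 .$$

Together with Theorem 1(a), this shows that CE has the optimal worst-case order against the fluid bound in locally linear network revenue management with equal capacities.

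## 6 Concluding Remarks

For nonnegative consumption, the constant term in BBP's guarantee can be replaced by $O(G(\rho)/\delta)$. In the range of capacities covered by our lower bounds, no smaller order is possible for CE. A different policy achieves $O(H(\rho)/\delta)$, which is the limit for any guarantee against the fluid bound.

Several questions remain. Our separation between CE and SS uses random consumption, and we do not know whether it persists in network revenue management. We have not treated replenishment. Finally, the constants in Algorithm 1 were chosen to keep the proof short and would need tuning in practice.

## A Auxiliary Results for the Upper Bounds

Let $\pi$ be Algorithm 1 run with any integer $A\ge0$ and any deterministic schedule satisfying

$$0\le b_n\le\rho/2,\qquad \sum_nb_n\le A\rho. \tag{2}$$

The CE heuristic is the case $A=0$, $b=0$. Write $\bar J=\bar J(\rho)$. Monotonicity gives $\mu\ge0$, and concavity gives $\mu^\top\rho\le\bar J$.

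The first lemma extends Assumption 2 beyond the ball. Define

$$\lambda(x,b)=\min\big\{\lambda\ge0:\ \|(|x|-b-\lambda\rho)^+\|\le\delta/2\big\}.$$

**Lemma A-1.** *If $|x|\le\rho/2$, $b\ge0$ and $\lambda=\lambda(x,b)$, then*

$$\bar J(\rho+x+b)\ge(1-2\lambda)\bar J+\mu^\top(x-b)-K\|x\|^2 .$$

*Proof.* Note that $\lambda\le1/2$. Set $u_l=\operatorname{sign}(x_l)(|x_l|-b_l-\lambda\rho_l)^+$. Then $\|u\|\le\min\{\delta/2,\|x\|\}$ and $|x-u|\le b+\lambda\rho$. In particular, $\rho+x+b\ge(1-\lambda)\rho+u$. Monotonicity, concavity, $\bar J(0)\ge0$ and Assumption 2 give

$$
\bar J(\rho+x+b)\ge(1-\lambda)\,\bar J\Big(\rho+\frac u{1-\lambda}\Big)\ge(1-\lambda)\bar J+\mu^\top u-K\|u\|^2 .
$$

Finally, $\mu^\top u\ge\mu^\top(x-b)-\lambda\bar J$. ∎

Next we construct a martingale that stays below the capacity rate. Let $T'=T-A$ and $n_*=\lceil3/\rho_1\rceil$, and consider the periods $n_*\le n\le T'$. Let $\mathbb E_n$ denote expectation given the history before period $n$. Put

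$$\xi_n=y_n-\mathbb E_ny_n,\qquad z_n=\frac{c_n-(b_1+\dots+b_n)}n .$$

Start from $M_{T'}=0$, and call period $n$ *regular* if $|M_n|\le\rho/2$. In a regular period, set

$$
M_{n-1,l}=M_{n,l}-s_{n,l}\,\frac{\xi_{n,l}}{n-1},\qquad s_{n,l}=\frac{\rho_l+M_{n,l}}{z_{n,l}} .
$$

Otherwise set $M_{n-1}=M_n$, so that all later periods are also irregular.

**Lemma A-2.** *In a regular period, $z_n\ge\rho+M_n$ and the drawn action is executed. Moreover, for $n_*\le n\le T'$,*

$$\mathbb EM_n=0,\qquad |M_n|\le\rho,\qquad \mathbb EM_{n,l}^2\le\frac{3\rho_l}n,\qquad \mathbb E\|M_n\|^2\le\frac{\bar y_2^2}{n-1},$$

*and for every $h\ge0$,*

$$
\mathbb E\big[((|M_{n,l}|-h)^+)^2\big]\le2\,\mathbb E[M_{n,l}^2]\,e^{-nh^2/(12\rho_l)}. \tag{3}
$$

*Proof.* **Step 1.** We prove the first claim by induction. By (2), $z_{T'}\ge\rho$. Suppose that $n$ is regular and $z_n\ge\rho+M_n$. Then $0<s_{n,l}\le1$ and $q_n=z_n+b_n$. Also $c_{n,l}\ge n\rho_l/2\ge1$, so the drawn action is executed.

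Since $\mathbb E_ny_n\le q_n$,

$$z_{n-1}=z_n+\frac{q_n-y_n}{n-1}\ge z_n-\frac{\xi_n}{n-1}.$$

Multiplying coordinate $l$ by $s_{n,l}$ gives $s_{n,l}z_{n-1,l}\ge\rho_l+M_{n-1,l}$. If $n-1$ is regular, the right side is positive. Then $s_{n,l}\le1$ gives $z_{n-1}\ge\rho+M_{n-1}$.

**Step 2.** The increments of $M$ have conditional mean zero. The increment of coordinate $l$ in period $i$ is at most $1/(i-1)$ in absolute value. Hence $|M_{n,l}|\le\rho_l/2+1/n\le\rho_l$.

Because $y_{i,l}^2\le y_{i,l}$, the conditional variance of this increment is at most

$$\frac{s_{i,l}^2(z_{i,l}+b_{i,l})}{(i-1)^2}\le\frac{\rho_l+M_{i,l}+b_{i,l}}{(i-1)^2}\le\frac{2\rho_l}{(i-1)^2}.$$

The conditional variances also sum over $l$ to at most $\bar y_2^2/(i-1)^2$. The second-moment bounds now follow from $\sum_{i>n}(i-1)^{-2}\le1/(n-1)\le3/(2n)$.

**Step 3.** Inequality (3) is immediate for $h=0$ and for $h>\rho_l$. Otherwise let $\beta=nh/(6\rho_l)\le n$ and $\psi(x)=\cosh(\beta x)-1$. For $i>n$, let $v_i$ be the conditional variance of the increment of coordinate $l$ in period $i$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

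$$\mathbb E_i\,\psi(M_{i-1,l})\le(1+\beta^2v_i)\,\psi(M_{i,l})+\beta^2v_i .$$

Bound the first $v_i$ by $2\rho_l/(i-1)^2$, take expectations and iterate. This gives

$$\mathbb E\,\psi(M_{n,l})\le\beta^2\,\mathbb E[M_{n,l}^2]\,e^{3\beta^2\rho_l/n}.$$

The function $e^{-\beta x}\psi(x)=(1-e^{-\beta x})^2/2$ increases for $x\ge0$. Hence $\psi(h+x)\ge e^{\beta h}\psi(x)\ge e^{\beta h}\beta^2x^2/2$ for $x\ge0$. Combining these two estimates proves (3). ∎

Let $\lambda_n=\lambda(M_n,b_n)$ in regular periods, and let $\lambda_n=0$ in all other periods.

**Lemma A-3.** *With $\ell=\min\{L,\bar y_2^2/\rho_1\}$,*

$$
T\bar J-J^\pi\le\bar y_2^2K\log T+\Big(2A+O\Big(\frac{1+\log\ell}{\rho_1}\Big)+2\sum_n\mathbb E\lambda_n\Big)\bar J .
$$

*Proof.* An optimal fluid solution almost never draws an action whose expected reward, given the context, is negative, because the null action would be feasible and better. Thus every period has nonnegative conditional expected reward. The periods outside $[n_*,T']$ therefore lose at most $(A+n_*)\bar J$ in total.

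A regular period has conditional expected reward $\bar J(q_n)\ge\bar J(\rho+M_n+b_n)$. Let $P_n$ be the probability that period $n$ is irregular. Since $\mathbb EM_n=0$ and $|\mu^\top M_n|\le\bar J$, we have $\mathbb E[\mu^\top M_n\mathbf 1\{n\text{ regular}\}]\ge-P_n\bar J$. By Lemma A-1, period $n$ loses at most

$$2(P_n+\mathbb E\lambda_n)\bar J+\mu^\top b_n+\frac{K\bar y_2^2}{n-1}.$$

Summed over $n$, the last two terms contribute at most $A\bar J+K\bar y_2^2\log T$.

Finally, Markov's inequality and (3) with $h=\rho_l/4$ give

$$P_n\le32\,e^{-n\rho_1/192}\sum_l\frac{\mathbb EM_{n,l}^2}{\rho_l^2}\le32\,\ell\,e^{-n\rho_1/192},$$

where the second step uses $n\rho_1\ge3$. Since also $P_n\le1$, we obtain $\sum_nP_n=O((1+\log\ell)/\rho_1)$. ∎

## B Proof of Theorem 1

Write $S_i=\rho_1+\dots+\rho_i$ and $S_0=0$. Then

$$
\frac{G(\rho)}2\le\sum_{i=1}^L\frac{\sqrt{S_i}-\sqrt{S_{i-1}}}{\sqrt{\rho_i}}\le G(\rho). \tag{4}
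$$

### B.1 Upper bound

Apply Lemma A-3 with $A=0$ and $b=0$. We have $\delta<\rho_1$ and $1+\log\ell\le2\sqrt\ell\le2\min\{G(\rho),\bar y_2/\sqrt{\rho_1}\}$. It therefore remains to bound $\sum_n\mathbb E\lambda_n$.

Define $F(s)\ge0$ by

$$F(s)^2=\min\Big\{\sum_l\rho_le^{-s^2\rho_l/12},\ \ \bar y_2^2e^{-s^2\rho_1/12}\Big\}.$$

If $\lambda_n>s/\sqrt n$, then $\|(|M_n|-s\rho/\sqrt n)^+\|>\delta/2$. By Markov's inequality and Lemma A-2, this event has probability at most $24F(s)^2/(n\delta^2)$. Since $\sum_{n\ge1}n^{-1/2}\min\{1,x/n\}\le4\sqrt x$,

$$
\sum_n\mathbb E\lambda_n=\int_0^\infty\sum_n\frac{\mathbb P(\lambda_n>s/\sqrt n)}{\sqrt n}\,ds\le\frac{20}\delta\int_0^\infty F(s)\,ds .
$$

Let $w_l=e^{-s^2\rho_l/24}$ and $w_{L+1}=0$. The $w_l$ are nonincreasing in $l$, and $\int_0^\infty w_l\,ds=\sqrt{6\pi/\rho_l}$. The bound $F\le\bar y_2w_1$ gives $\int F\le\sqrt{6\pi}\,\bar y_2/\sqrt{\rho_1}$.

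For the other bound, write the vector $(\sqrt{\rho_l}\,w_l)_l$ as $\sum_i(w_i-w_{i+1})(\sqrt{\rho_l}\,\mathbf 1\{l\le i\})_l$. The triangle inequality gives

$$F(s)\le\sum_i(w_i-w_{i+1})\sqrt{S_i}=\sum_iw_i\big(\sqrt{S_i}-\sqrt{S_{i-1}}\big).$$

By (4), $\int F\le\sqrt{6\pi}\,G(\rho)$. ∎

### B.2 Lower bound

We use the following result of Berend and Kontorovich [2013]. If $B\sim{\rm Bin}(n,p)$, $n\ge2$ and $1/n\le p\le1-1/n$, then $\mathbb E|B-np|\ge\sqrt{np(1-p)/2}$.

**Step 1: the instance.** Let $\mathcal Y=[0,1]^L$. If $\sum_l\rho_l\le1/2$, we may instead let $\mathcal Y=\{a\ge0:\mathbf 1^\top a\le1\}$, which gives the last claim of the theorem. An action with mean $a\in\mathcal Y$ consumes a random vertex of $\mathcal Y$ with expectation $a$. It never consumes resource $l$ if $a_l=0$.

Let $U$ be a polytope lying between the balls of radii $\delta$ and $2\delta$ about the origin, and let

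$$\mathcal P=\mathcal Y\cap(\rho+U+\mathbb R_+^L).$$

This polytope contains the ball of radius $\delta$ about $\rho$. In the simplex case, this uses $\sqrt L\,\delta\le L\rho_1\le1/2$.

There is one context. For a number $\eta\in(0,1/L]$ chosen in Step 4, the actions are:

- a *production* action for each vertex $a$ of $\mathcal P$, with mean $a$ and reward $1+\eta\mathbf 1^\top a$;
- a *salvage* action for each vertex $a$ of $\mathcal Y$, with mean $a$ and reward $\eta\mathbf 1^\top a$.

Salvage with $a=0$ is the null action. We have $\bar J(q)\le1+\eta\mathbf 1^\top q$, with equality on $\mathcal P$. Thus Assumption 2 holds with $K=0$, and $1\le\bar J(\rho)\le2$.

**Step 2: the stock under CE.** A fluid solution salvages with some probability $\sigma$. Its mean consumption is $\bar a=(1-\sigma)a'+\sigma a''$, where $a'\in\mathcal P$ and $a''\in\mathcal Y$ can be chosen freely. Its value is $1-\sigma+\eta\mathbf 1^\top\bar a$.

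For $q\in\mathcal Y$, every optimal solution has $\bar a=q$. Indeed, suppose $\bar a_l<q_l$. Then $\bar a_l<1$ in the cube case, and $\mathbf 1^\top\bar a<1$ in the simplex case. The same strict inequality holds for one of $a',a''$ that has positive weight. Raising its $l$th coordinate slightly preserves feasibility and increases the value.

Suppose that $c_n$ is an integer vector in $n\mathcal Y$. If $c_{n,l}=0$, the drawn action has $a_l=0$, so the action is always executed. Consumption is a vertex of $\mathcal Y$ with mean $c_n/n$, and hence lies on every facet that contains $c_n/n$. The other facet inequalities of $n\mathcal Y$ have slack at least one at $c_n$. Therefore $c_{n-1}$ is an integer vector in $(n-1)\mathcal Y$.

By induction, resource $l$ is consumed with conditional probability $c_{n,l}/n$ in every period. This is sampling without replacement. So $c_{n,l}$ is hypergeometric and converges in law to ${\rm Bin}(n,\rho_l)$ as $T\to\infty$. For each $n\ge n_0:=\lceil1/\rho_1\rceil$, it follows that

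$$
\lim_{T\to\infty}\mathbb E(\rho_l-q_{n,l})^+\ge\frac1{2n}\sqrt{\frac{n\rho_l(1-\rho_l)}2}\ge\frac14\sqrt{\frac{\rho_l}n}. \tag{5}
$$

**Step 3: the loss of CE.** Let $\sigma_n$ be the salvage probability in period $n$, and let $\bar\sigma_n=\liminf_T\mathbb E\sigma_n$. Total consumption is at most $T\rho$, so

$$\liminf_{T\to\infty}\big(T\bar J(\rho)-J^{\rm CE}\big)\ge\sum_n\bar\sigma_n. \tag{6}$$

We have $q_n\ge(1-\sigma_n)(\rho+u)$ for some $u\in U$. Hence $(\rho-q_n)^+\le\sigma_n\rho+|u|$. Taking expectations and using (5) gives, for $n\ge n_0$,

$$\Big\|\Big(\tfrac14\sqrt{\rho/n}-\bar\sigma_n\rho\Big)^+\Big\|\le2\delta .$$

Let $\nu_i=S_i/(256\delta^2)$. If $\bar\sigma_n\le1/(8\sqrt{n\rho_i})$, then each coordinate $l\le i$ of the vector above is at least $\frac18\sqrt{\rho_l/n}$. This forces $n\ge\nu_i$.

Consequently $\bar\sigma_n\ge f(n)$ for $n\ge n_0$, where $f(x)=1/(8\sqrt{x\rho_i})$ on $[\nu_{i-1},\nu_i)$ and $f=0$ on $[\nu_L,\infty)$. The function $f$ is nonincreasing. By (4),

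$$
\sum_n\bar\sigma_n\ge\int_0^\infty f-\int_0^{n_0}f\ge\frac{G(\rho)}{128\,\delta}-\frac14\sqrt{\frac{n_0}{\rho_1}}\ge\frac{G(\rho)}{128\,\delta}-\frac1{2\rho_1}.
$$

**Step 4: a policy with small loss.** Since $1\le1/(2\rho_1)$, it suffices to choose $\eta$ so that $\limsup_T(T\bar J(\rho)-J^*)\le1$.

Ignore the capacities for the moment. Let $X_{t,l}$ be $t\rho_l$ minus the consumption of resource $l$ in the first $t$ periods. Put $d=\delta/\sqrt L$ and fix $R>0$. Randomize over production actions so that resource $l$ has mean consumption $\rho_l-d$ when $X_{t,l}<R$, and $\rho_l+d$ otherwise. This is possible because the mean vector is at distance $\delta$ from $\rho$.

Each coordinate of $X$ has increments in $[-1,1]$ and drift $d$ toward $R$. Let $\gamma=d/2$ and $\kappa=1-d^2/4$. The inequality $e^x\le1+x+x^2$ gives

$$
\mathbb Ee^{-\gamma X_{t+1,l}}\le\kappa\,\mathbb Ee^{-\gamma X_{t,l}}+e^{\gamma(1-R)},\qquad \mathbb Ee^{\gamma X_{t+1,l}}\le\kappa\,\mathbb Ee^{\gamma X_{t,l}}+e^{\gamma(1+R)} .
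$$

The second recursion shows that $\sup_t\mathbb EX_{t,l}<\infty$. The expected total reward of this policy is $T\bar J(\rho)-\eta\sum_l\mathbb EX_{T,l}$.

Now make the policy feasible by switching to the null action once any stock reaches zero. With $n$ periods left, this requires $X_{T-n,l}=-n\rho_l$ for some $l$. By the first recursion, the expected number of lost periods is at most

$$L\sum_{n=1}^Tn\,e^{-\gamma n\rho_1}\Big(\kappa^{T-n}+\frac{e^{\gamma(1-R)}}{1-\kappa}\Big).$$

Choose $R$ so that the upper limit of this expression as $T\to\infty$ is at most $1/4$. Each lost period costs at most $2$. The process $X$ does not depend on $\eta$, so we can then choose $\eta$ with $\eta\sum_l\sup_t\mathbb EX_{t,l}\le1/2$. The limiting loss is at most $1$. ∎

## C Proof of Theorem 2

### C.1 Upper bound

**Step 1: the parameters.** The class with the $i$th largest size has $H/\sqrt{L_{(i)}}\ge1+\log i$. Hence $h_j\ge1$ and

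$$\sum_je^{-2h_j}\le\sum_{i\ge1}\frac1{e^2i^2}\sum_{t\in\mathbb Z}e^{-|t|}<1 .$$

The definition of $h_j$ also gives $d_j\sqrt{L_j}\le\delta$ and $|h_{j+1}-h_j|\le1/2$. Therefore $n_{j+1}/n_j=h_j/(2h_{j+1})\le3/4$.

For $l\in I_j$ we have $\sum_nb_{n,l}\le4d_jn_j\le A\rho_l$, so (2) holds. If there are $k$ nonempty classes, then $1+\log L\le(1+\log k)+\log L_{(1)}\le2H$. By Lemma A-3, it remains to show that $\sum_n\mathbb E\lambda_n=O(H/\delta)$.

**Step 2: sharing the radius among classes.** Fix $n$, and set

$$w_j=\max\{n/n_j,\ n_j/n\}^{1/2},\qquad\alpha_j=\frac1{8\sqrt{w_j}},\qquad g_j=d_jw_j^{3/2}\,\mathbf 1\{n\le n_j\}+\frac{\alpha_jd_j}2 .$$

The $n_j$ decrease geometrically, so $\sum_j1/w_j\le2/(1-\sqrt{3/4})<16$. Thus $\sum_j\alpha_j^2\le1/4$.

Suppose $\lambda_n>\lambda\ge0$. Then period $n$ is regular and $\|(|M_n|-b_n-\lambda\rho)^+\|>\delta/2$. Because $|M_n|\le\rho/2$, removing the cap $\rho_l/2$ from $b_{n,l}$ does not change this vector. Its restriction to some class $I_j$ has norm greater than $\alpha_j\delta$. Lowering each of those coordinates by $\alpha_jd_j/2$ reduces the norm by at most $\alpha_j\delta/2$. Hence, for some $j$,

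$$\sum_{l\in I_j}\big((|M_{n,l}|-g_j-\lambda\rho_l)^+\big)^2>\frac{\alpha_j^2\delta^2}4=\frac{\delta^2}{256\,w_j}. \tag{7}$$

In both cases $n\le n_j$ and $n>n_j$, we have $ng_j^2\ge n_jd_j^2w_j/256$. For $l\in I_j$, this gives $ng_j^2/(12\rho_l)\ge3h_jw_j\ge2h_j+w_j$. Markov's inequality applied to (7), together with Lemma A-2, yields

$$
\mathbb P(\lambda_n>\lambda)\le\sum_j\frac{256\,w_j}{\delta^2}\,e^{-2h_j-w_j}\sum_{l\in I_j}\frac{6\rho_l}n\,e^{-n\lambda^2\rho_l/12}.
$$

Integrating over $\lambda$, we obtain

$$\mathbb E\lambda_n\le O(1)\sum_j\frac{L_j\,2^{-j/2}e^{-2h_j}}{\delta^2}\cdot\frac{w_je^{-w_j}}{n^{3/2}} .$$

**Step 3: summing over periods.** For $n\le n_j$, the last factor equals $n_j^{-3/2}w_j^4e^{-w_j}=O(n_j^{-3/2})$. For $n>n_j$, it is at most $n^{-3/2}$. Its sum over $n$ is therefore $O(n_j^{-1/2})$.

Finally, $2^{-j/2}n_j^{-1/2}\le d_j$ and $L_jd_j/\delta^2\le1/d_j\le H/\delta$. Hence

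$$\sum_n\mathbb E\lambda_n\le O(H/\delta)\sum_je^{-2h_j}=O(H/\delta).\qquad∎$$

### C.2 Lower bound

We use the following inequality of Slud [1977]. If $B\sim{\rm Bin}(n,p)$, $p\le1/2$, and $x$ is an integer in $[np,n(1-p)]$, then

$$\mathbb P(B\ge x)\ge1-\Phi(z),\qquad z=\frac{x-np}{\sqrt{np(1-p)}},$$

where $\Phi$ is the standard normal distribution function. Comparing a square with its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Hence $1-\Phi(z)\ge e^{-z^2}/4$.

**Step 1: the instance.** Choose $k$ and $m=L_{(k)}$ with $H=\sqrt m\,(1+\log k)$. Select groups $\Gamma_1,\dots,\Gamma_k$ of $m$ resources each, from $k$ different classes. Let $p_i\le1/4$ be the upper endpoint of the class of $\Gamma_i$, ordered so that $p_1>\dots>p_k$. The other resources are never consumed.

There is one context. The shock consists of independent variables $\epsilon_i\sim{\rm Bernoulli}(p_i)$. The non-null actions are the vertices $u$ of a polytope in $\mathbb R^{km}$ lying between the balls of radii $\delta$ and $2\delta$ about the origin. Action $u$ consumes

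$$y_l=\frac{\rho_l}2\Big(1+\frac{\epsilon_i}{p_i}\Big)+u_l\in[0,1]\qquad\text{for }l\in\Gamma_i .$$

It earns $1+\mu^\top y$, where $\mu_l=1/(km\rho_l)$ on the selected resources and $\mu_l=0$ elsewhere. Then $\bar J(q)\le1+\mu^\top q$, with equality when $\|q-\rho\|\le\delta$. So $K=0$ and $\bar J(\rho)=2$.

Fix a feasible policy, and let $N$ be its number of null periods. Define the surplus of group $i$, measured in periods, by

$$X_i(n)=\frac1m\sum_{l\in\Gamma_i}\frac{c_{n,l}}{\rho_l}-n .$$

Feasibility gives $X_i(0)\ge0$. The loss against the fluid bound is

$$\Lambda=\mathbb EN+\frac1k\sum_i\mathbb EX_i(0).$$

A null period raises $X_i$ by one. Any other period changes it by $-\zeta_i$, where $\zeta_i=(\epsilon_i/p_i-1)/2$ has mean zero and is at least $-1/2$, plus a term due to $u$. By Cauchy–Schwarz, that term has absolute value at most

$$\kappa_i:=\frac{4\delta}{p_i\sqrt m}<\frac1{100}.$$

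In particular, no period raises $X_i$ by more than one.

**Step 2: most groups have little surplus.** Let $R=H/(1296\delta)$, so that $Rp_i\ge1$. Put $t_i=\lfloor R/\kappa_i\rfloor$ and $t_i'=t_i-\lfloor R\rfloor$. Then $t_1\ge\dots\ge t_k$ and $t_i'\ge R/(2\kappa_i)\ge50R$. Assume $T\ge t_1$.

Call group $i$ *exposed* if $X_i(t_i)\le2R$. Given the history before period $t_i$, the expectation of $X_i(0)$ is at least $X_i(t_i)-R$. Therefore $\mathbb P(i\text{ is not exposed})\le\mathbb EX_i(0)/R$. By Markov's inequality, with probability at least $1-3\Lambda/R$, at least $k/2$ groups are exposed and $N\le R$.

**Step 3: a group can receive large shocks.** In the non-null periods among the last $t_i$, read the shocks $\epsilon_i$ successively from a separate i.i.d. list for group $i$. This does not change the law of the process. Call group $i$ *unlucky* if the values of $\zeta_i$ for the first $t_i'$ entries of its list sum to more than $4R$.

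If $N\le R$, no group is both exposed and unlucky. Otherwise all $t_i'$ entries would be read, and those periods would change $X_i$ by less than $-4R+R$. The remaining $\lfloor R\rfloor$ periods would add at most $R$. This would give $X_i(0)<2R-3R+R=0$.

Group $i$ is unlucky exactly when a ${\rm Bin}(t_i',p_i)$ variable exceeds its mean by more than $8Rp_i$. The smallest such integer value exceeds the mean by at most $9Rp_i$, and it is below $t_i'(1-p_i)$. Slud's inequality therefore applies, with

$$z^2\le\frac{162R^2p_i}{t_i'}\le324\,Rp_i\kappa_i=1+\log k .$$

So each group is unlucky with probability at least $\omega=1/(4ek)$.

**Step 4: putting the groups together.** The exposure of groups $1,\dots,i$ is determined before list $i$ is read. Hence list $i$ is independent of those exposure indicators and lists $1,\dots,i-1$, taken together. Conditioning successively shows that

$$\mathbb E\prod_{i\text{ exposed}}\frac{\mathbf 1\{i\text{ is not unlucky}\}}{1-\omega}\le1 .$$

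The probability that at least $k/2$ groups are exposed and none of them is unlucky is thus at most $(1-\omega)^{k/2}\le e^{-1/(8e)}$. With Steps 2 and 3, this gives $1-3\Lambda/R\le e^{-1/(8e)}$. Hence $\Lambda\ge R/70\ge10^{-5}H/\delta$. ∎

## D Additional Proofs

### D.1 Proof of Corollary 2

The $i$th smallest resource of a class contributes at most $\sqrt{2/i}$ to $G$. Therefore

$$G(\rho)\le2\sqrt2\sum_j\sqrt{L_j}. \tag{8}$$

Since $\rho_1>\delta$, at most $\min\{L,1+\log_2(1/\delta)\}$ classes are nonempty. Cauchy–Schwarz and Theorem 1(a) give the upper bound for CE.

For the lower bound, let $k=\min\{L,\lfloor\frac12\log_2(1/\delta)\rfloor\}$ and $m=\lfloor L/k\rfloor$. Give each of the rates $2^{-1},\dots,2^{-k}$ to $m$ resources, and give any remaining resources the rate $1/2$. Then $\rho_1\ge\sqrt\delta\ge256\delta$, and $S_i\le2m\rho_i$ for $i\le km$. Hence $G(\rho)\ge k\sqrt{m/2}\ge\sqrt{Lk}/2$, and Theorem 1(b) applies.

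For the optimal policy, use $H\le2\sqrt L$ in Theorem 2(a), and take $\rho_l=1/4$ in Theorem 2(b). ∎

### D.2 Proof of Corollary 3

The upper bound follows from Theorem 1(a) and $\rho_1>\delta$. For the lower bound, take $L=\lfloor1/(512\delta)\rfloor$ and $\rho_l=1/(2L)\ge256\delta$. The single-unit instance of Theorem 1(b) has $\bar y_2=1$ and limiting loss at least $\sqrt L/(256\delta)$. ∎

### D.3 Proof of Proposition 1

**Step 1: the instance.** The context $\theta$ is uniform on $\{1,\dots,L\}$. An action with mean $a$ consumes independent ${\rm Bernoulli}(a_l)$ amounts. Let $a^{\theta,\pm}=\rho\pm L\delta e_\theta\in(0,1)^L$, where $e_\theta$ is a unit coordinate vector. For each sign and each set $W$ of resources, there are:

- a production action with mean $a=\max\{a^{\theta,\pm},\mathbf 1_W\}$ and reward $1+\frac12\mathbf 1^\top(a+a^{\theta,\pm})$;
- a salvage action with mean $\mathbf 1_W$ and reward $|W|/2$, which is the same action for both signs.

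An action with mean $a$ earns at most $1+\mathbf 1^\top a$, with equality only for production with $W=\emptyset$. Using only those actions, with the plus sign chosen with probability $\phi_l$ in context $l$, consumes $\rho_l+\delta(2\phi_l-1)$ of resource $l$ on average.

Hence $\bar J(q)=1+\mathbf 1^\top q$ for $\|q-\rho\|_\infty\le\delta$. At $q=\rho$, the unique solution is $\phi_l=1/2$ for all $l$. It has $2L$ positive variables, and the standard form has $2L$ equality constraints, so it is non-degenerate.

**Step 2: the losses.** For $q\in[0,1]^L$, every optimal solution consumes exactly $q$. If resource $l$ were slack, shifting a little probability from an action with $l\notin W$ to the corresponding action with $W\cup\{l\}$ would raise the reward. The arguments of Appendix B.2 therefore give (5) and (6).

Here $q_{n,l}\ge(1-\sigma_n)\rho_l-\delta$. So, for $n\ge1/\rho_1$ and every $l$,

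$$\bar\sigma_n\rho_l\ge\tfrac14\sqrt{\rho_l/n}-\delta .$$

Let $\nu_l=\rho_l/(64\delta^2)$. The intervals $(\nu_l/2,\nu_l]$ are disjoint and lie above $1/\rho_1$. The $l$th interval contains at least $\nu_l/4$ integers, and $\bar\sigma_n\ge\delta/\rho_l$ at each of them. Each interval thus contributes at least $1/(256\delta)$ to (6).

Finally, $H(\rho)=1+\log L$, so Theorem 2(a) gives the bound for SS. ∎

### D.4 Proof of Proposition 2

We use one elementary fact. If $Z$ is symmetric and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, then symmetry and Hölder's inequality give, for every constant $x$,

$$\mathbb E|x+Z|\ge\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/3}. \tag{9}$$

The fourth-moment condition holds for weighted sums of independent uniform signs.

**Step 1: the instance.** Split the resources into two halves of size $m=L/2$, and set $\rho_l=1/4+2\delta$. In each period at most one customer arrives:

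- For each half, with probability $1/4$, a premium customer requests that entire half and pays $2$.
- With probability $8\delta$, a discount customer requests a uniformly random $y\in\{0,1\}^L$ and pays $\mathbf 1^\top y/m$.

A premium fare equals $1+\mathbf 1^\top y/m$, so $\bar J(q)\le\frac12+\mathbf 1^\top q/m$.

Accept all premium customers, and accept discount bundle $y$ with probability $(1+h(y))/2$, where $|h|\le1$. Mean consumption is then $\rho+4\delta\,\mathbb E[y\,h(y)]$. As $h$ varies, the displacement from $\rho$ ranges over a convex set with support function $v\mapsto4\delta\,\mathbb E|v^\top y|$. By (9), this is at least $\delta\|v\|$. So the upper bound on $\bar J$ is attained throughout the ball of radius $\delta$, and $\bar J(\rho)=1+4\delta$.

**Step 2: the loss.** Fix a feasible policy, and let $N$ count the rejected premium customers. Let $X_n$ be the total stock of the first half minus that of the second, divided by $m$. The loss against the fluid bound is

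$$\mathbb EN+\mathbb E[\mathbf 1^\top c_0]/m\ge\mathbb EN+\mathbb E|X_0| .$$

Let $D$ be the number of premium requests for the first half minus the number for the second, over the last $n$ periods. It is independent of $X_n$ and is distributed as half the sum of $2n$ independent uniform signs.

The difference between $X_0$ and $X_n-D$ has two sources. Rejected premium customers contribute at most $N$. Discount customers contribute at most $8n\delta/\sqrt L$ in expectation, because the imbalance of a discount bundle between the halves, divided by $m$, has mean absolute value at most $1/\sqrt L$. By (9), the loss is at least

$$\sqrt{n/6}-8n\delta/\sqrt L .$$

Choose an integer $n$ with $n\delta^2/L\in[1/2048,1/1024]$, which is possible because $\delta\le1/32$. The last expression is then at least $\sqrt L/(256\delta)$. ∎
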